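# THE EXACT SUP-NORM ENTROPY INTEGRAL: OPTIMAL CONSTANTS AND THE TRUE VACUITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent covering bound for pre-normalized decoders becomes vacuous once its normalized stage coefficient $\kappa$ reaches $0.1085$. We ask whether this threshold belongs to the covering estimate or to the inequality applied to it, and we determine the best certificate that a sup-norm covering estimate can give. We prove that Dudley's inequality for sup-norm covers holds with Massart's finite-class constant $\sqrt2$, without requiring nested covers. More precisely, the worst-case Rademacher complexity and the worst-case generalization gap are asymptotically equal to two explicit integrals, for every entropy profile. The upper bounds hold at finite sample size and follow from an exponential-moment version of the contraction principle. For the decoder entropy profile, the exact threshold of the Rademacher route is $6\sqrt{\log2}=4.9953\ldots$, and the generalization gap has no finite threshold. At $\kappa=0.1085$, the limiting worst-case gap is below $7\%$ of the loss range.

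## 1 INTRODUCTION

Covering analyses of neural networks proceed in two steps (Bartlett et al., 2017; Edelman et al., 2022). The first bounds the metric entropy of the loss class. The second converts entropy into generalization through chaining and symmetrization. Anonymous (2026), our source paper, makes both steps explicit for neighborhoods of a reference decoder. Its entropy estimate contains a stage term of order $\epsilon^{-2}$. It proves that the truncated-Dudley certificate equals the full loss range whenever the normalized coefficient of this term is at least $\kappa_\star=0.1085\ldots$.

That theorem concerns one conversion of entropy into risk. We keep the entropy estimate, allow every conversion, and ask: *what is the largest generalization gap compatible with given sup-norm covering numbers, and when does it reach the loss range?*

An exact answer requires chaining without any loss in constants. The difficulty is that covers at different radii need not be related. Joining their centers makes the links too long, and taking common refinements multiplies their sizes. We instead move the current approximation a small distance toward a center of the next cover. The number of approximations then grows rapidly, but we show that each step pays only for the newest cover.

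Our contributions are as follows.

1. In Section 2.2, we prove an exponential contraction principle. The increase of a Rademacher supremum under a monotone contraction obeys the moment-generating bound of a single Rademacher sum, whatever the size of the class.
2. In Section 2.3, we deduce entropy integrals for Rademacher complexity and for the generalization gap. The second avoids the factor two of symmetrization.
3. In Section 2.4, we show that both integrals are asymptotically attained for every entropy profile. This also gives the exact leading constants under entropy $(a/\epsilon)^p$ for all $p\ge2$.
4. In Sections 3 and 4, we compute the resulting thresholds and apply them to reference-centered decoders.

### 1.1 Related literature

The entropy integral is due to Dudley (1967). Its truncated form appears in Srebro et al. (2010), and the source uses the version with constant $12$ found in Bartlett et al. (2017). Giné & Nickl (2016) give a version with constant $4\sqrt2$. These inequalities also apply to Euclidean covers, whereas ours use the sup norm. Alon et al. (2026) obtain a chaining bound whose leading term has the optimal coefficient. We determine the optimal contribution of every scale. Bednorz & Latała (2014) and Liu (2025) characterize Bernoulli and Gaussian suprema, respectively, up to universal factors, which does not locate a numerical threshold.

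Our main tool strengthens the contraction principle (Ledoux & Talagrand, 1991) for monotone maps. The closest results are the chain rules of Maurer (2014) and Chu & Raginsky (2023). They treat more general maps, but multiply the inner complexity by a universal constant. We iterate arbitrarily often and need that constant to be one. Lemma 2.2 was suggested by change-of-variables arguments for monotone Gaussian shifts (Üstünel & Zakai, 2000).

The lower bound adapts successive-refinement codes (Equitz & Cover, 1991). The function $\rho_G$ below is the inverse of Vajda's sharp Pinsker bound, in the parametrization of Fedotov et al. (2003). The use of a large auxiliary sample goes back to Devroye (1982).

### 1.2 Notation

For a nonempty bounded $T\subset\mathbb R^n$, put $S_T(x)=\sup_{t\in T}\langle x,t\rangle$. Let $H_T(\epsilon)$ be the logarithm of the least number of closed sup-norm balls of radius $\epsilon$, with arbitrary centers, that cover $T$.

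A loss class $\mathcal F$ is a nonempty countable family of measurable functions into $[0,B]$. For nonincreasing $H$, it has *entropy at most $H$ on $M$ points* if every restriction $T\subset[0,B]^M$ to $M$ points satisfies $H_T\le H$ on $(0,B/2)$. With independent uniform signs $\sigma_1,\dots,\sigma_N$ and the empirical measure $P_N$ of $N$ independent draws from $P$, write

$$\mathfrak R_N(T)=\frac1N\mathbb E S_T(\sigma),\qquad \mathfrak G_N(\mathcal F,P)=\mathbb E\sup_{f\in\mathcal F}(Pf-P_Nf).$$

## 2 THE EXACT ENTROPY INTEGRAL

### 2.1 Two rate functions

The subscripts $R$ and $G$ refer to Rademacher complexity and the gap. A statement without a subscript applies to both. For $\lambda>0$ and $0\le h<\infty$, define

$$\Lambda_R(\lambda)=\log\cosh\lambda,\qquad \Lambda_G(\lambda)=\lambda\coth\lambda-1+\log\frac{\sinh\lambda}{\lambda},$$

$$\rho(h)=\inf_{\lambda>0}\frac{h+\Lambda(\lambda)}{\lambda}.\tag{1}$$

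Set $\rho_R(\infty)=1$, $\rho_G(\infty)=2$ and $D(\lambda)=\lambda\Lambda'(\lambda)-\Lambda(\lambda)$.

**Lemma 2.1 (Rate functions).** *The function $D$ increases strictly from $0$, to $\log2$ in case $R$ and to $\infty$ in case $G$. The function $\rho$ is continuous and nondecreasing on $[0,\infty]$, and $\rho(D(\lambda))=\Lambda'(\lambda)$. Moreover:*

1. *$\rho(h)\le\sqrt{2h}$, and $\rho(h)\sim\sqrt{2h}$ as $h\to0$.*
2. *$\rho_R(h)=1$ exactly when $h\ge\log2$.*
3. *$\rho_G$ is strictly increasing, and $2-\rho_G(h)\sim2e^{-h}$ as $h\to\infty$.*

The proof is in Appendix A.

### 2.2 Contraction with exponential moments

For a fixed vector $v$, the likelihood ratio of an exponential tilt by $v$ has mean one. The next lemma allows $v$ to depend on a maximizer, provided the two are oppositely ordered in every coordinate.

**Lemma 2.2 (Disjoint tilts).** *Let $X_1,\dots,X_n$ be independent, with $K_i(s)=\log\mathbb Ee^{sX_i}$ finite for all $s$. Let $y^1,\dots,y^m,v^1,\dots,v^m\in\mathbb R^n$ satisfy*

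$$(y_i^a-y_i^b)(v_i^a-v_i^b)\le0\qquad\text{for all }a,b,i.\tag{2}$$

*Let $a(x)$ be the least index maximizing $\langle x,y^a\rangle$. Then*

$$\mathbb E\exp\Big(\langle X,v^{a(X)}\rangle-\sum_iK_i\big(v_i^{a(X)}\big)\Big)\le1.$$

*Proof.* Let $X^a$ have the law of $X$ tilted by the density $\exp(\langle x,v^a\rangle-\sum_iK_i(v_i^a))$. The expectation equals $\sum_a\mathbb P\{a(X^a)=a\}$. We couple the vectors $X^a$ so that these events are disjoint.

Each $X^a$ has independent coordinates. One-dimensional exponential tilts have monotone likelihood ratios, so their quantiles are nondecreasing in the tilt parameter. Generate the $i$th coordinates of all the $X^a$ as quantiles of one uniform variable, independently over $i$. By (2), $(X_i^a-X_i^b)(y_i^a-y_i^b)\le0$ for all $a,b,i$.

Suppose $a<b$, $a(X^a)=a$ and $a(X^b)=b$. Then $\langle X^a,y^a-y^b\rangle\ge0$, and the tie rule gives $\langle X^b,y^a-y^b\rangle<0$. Hence $\langle X^a-X^b,y^a-y^b\rangle>0$, a contradiction. □

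We apply the lemma to two centered noise vectors:

- In case $R$, $X=\sigma\in\{\pm1\}^N$.
- In case $G$, $X=(\xi_j-N/M)_{j\le M}$, where the $\xi_j$ are independent Poisson variables of mean $N/M$.

Put $\theta_R(\lambda)=0$ and $\theta_G(\lambda)=\log(\lambda/\sinh\lambda)$. Call $\varphi(u)=(\varphi_i(u_i))_i$ a *$\delta$-step* if each $\varphi_i$ is nondecreasing, is $1$-Lipschitz, and moves every point by at most $\delta$.

**Theorem 2.3 (Exponential contraction).** *For every nonempty finite $U$, every $\delta$-step $\varphi$ with $\delta>0$, and every $\lambda>0$,*

$$\mathbb E\exp\Big(\frac\lambda\delta\big[S_{\varphi(U)}(X)-S_U(X)\big]+\theta(\lambda)\sum_iX_i\Big)\le e^{N\Lambda(\lambda)}.\tag{3}$$

*Consequently, if $U'$ is the union of the images of $U$ under $m$ $\delta$-steps, then*

$$\mathbb ES_{U'}(X)\le\mathbb ES_U(X)+\delta N\rho\Big(\frac{\log m}{N}\Big).\tag{4}$$

*Proof.* Enumerate $U$ as $(u^a)$. Set $y^a=\varphi(u^a)$ and $v^a=\theta\mathbf 1+(\lambda/\delta)(y^a-u^a)$. Since $\varphi_i$ is nondecreasing and $\varphi_i-\mathrm{id}$ is nonincreasing, (2) holds. Also $|v_i^a-\theta|\le\lambda$.

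We claim that $\sum_iK_i(v_i^a)\le N\Lambda(\lambda)$. In case $R$ this is immediate. In case $G$, $K_i(s)=(N/M)(e^s-1-s)$. Since $e^{\theta\pm\lambda}=\lambda(\coth\lambda\pm1)$, the convex function $e^s-1-s$ equals $\Lambda_G(\lambda)$ at both endpoints $s=\theta\pm\lambda$. This proves the claim.

For $a=a(X)$ we have $S_{\varphi(U)}(X)-S_U(X)\le\langle X,y^a-u^a\rangle$, so Lemma 2.2 gives (3). Sum (3) over the $m$ maps, bound the sum below by its largest term, and apply Jensen's inequality. Since $\mathbb EX=0$,

$$\frac\lambda\delta\,\mathbb E[S_{U'}(X)-S_U(X)]\le\log m+N\Lambda(\lambda).$$

Optimizing over $\lambda$ gives (4). □

For Rademacher noise and a singleton $U$, (4) implies the sup-norm case of Massart's lemma (Massart, 2000). For $m=1$, it is the contraction principle for monotone maps.

### 2.3 Rademacher complexity and generalization

**Theorem 2.4 (Entropy integrals).** *Every nonempty $T\subset[0,B]^N$ satisfies*

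$$\mathfrak R_N(T)\le\int_0^{B/2}\rho_R\Big(\frac{H_T(\epsilon)}N\Big)d\epsilon\le\sqrt{\frac2N}\int_0^{B/2}\sqrt{H_T(\epsilon)}\,d\epsilon.\tag{5}$$

*Suppose $\mathcal F$ has entropy at most $H$ on $M$ points and $c_{N,M}:=1-(2\pi N)^{-1/2}-N/M>0$. Then, for every $P$,*

$$\mathfrak G_N(\mathcal F,P)\le\frac1{c_{N,M}}\int_0^{B/2}\rho_G\Big(\frac{H(\epsilon)}N\Big)d\epsilon.\tag{6}$$

*With probability at least $1-\beta$, $\sup_f(Pf-P_Nf)$ exceeds the right side of (6) by at most $B\sqrt{\log(1/\beta)/(2N)}$.*

The proof is in Appendix B. Both rate functions are bounded, so no truncation parameter is needed.

### 2.4 Attainment for every profile

Let $\mathfrak R_N^*(H)$ be the supremum of $\mathfrak R_N(T)$ over all $T\subset[0,B]^N$ with $H_T\le H$ on $(0,B/2)$. Let $\mathfrak G_N^*(H)$ be the supremum of $\mathfrak G_N(\mathcal F,P)$ over all distributions and all classes with entropy at most $H$ on every finite number of points.

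**Theorem 2.5 (Exact worst case).** *For every nonincreasing $h:(0,B/2)\to[0,\infty]$,*

$$\lim_{N\to\infty}\mathfrak R_N^*(Nh)=\int_0^{B/2}\rho_R(h(\epsilon))\,d\epsilon,\qquad \lim_{N\to\infty}\mathfrak G_N^*(Nh)=\int_0^{B/2}\rho_G(h(\epsilon))\,d\epsilon.\tag{7}$$

*The second limit is unchanged if entropy is constrained only on $M_N$ points, where $M_N/N\to\infty$.*

Taking $h$ constant and small shows that $\sqrt2$ in (5) is optimal. The integrals are also sharp for fixed polynomial entropy bounds at and above the critical exponent.

**Theorem 2.6 (Polynomial entropy).** *Fix $a,B>0$ and let $H(\epsilon)=(a/\epsilon)^p$. If $p=2$, then as $N\to\infty$,*

$$\mathfrak R_N^*(H)\sim\mathfrak G_N^*(H)\sim\frac{a\log N}{\sqrt{2N}}.$$

*If $p>2$, the two quantities are asymptotic to $aN^{-1/p}\int_0^\infty\rho(x^{-p})\,dx$, with $\rho=\rho_R$ and $\rho=\rho_G$ respectively.*

Appendix C proves both theorems.

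## 3 VACUITY THRESHOLDS

The source bounds the entropy of its reference-centered loss class on $M$ sequences (Anonymous, 2026, Theorem 2.4). Bounding the number of observed tokens by the vocabulary size $V$, its estimate reads

$$H_M(\epsilon)=Vd\log\Big(1+\frac{A_{\rm loc}}\epsilon\Big)+\frac{1024K_{\rm loc}^2\mathcal L_M}{\epsilon^2},\qquad \mathcal L_M=\log(2k_*)+\log(2MT_{\rm ctx}+1).\tag{8}$$

Here $d$ is the width, $T_{\rm ctx}$ is the context length, and $k_*$ bounds $V$ and the linear output widths. The coefficients $A_{\rm loc}$ and $K_{\rm loc}$ depend on the neighborhood but not on the sample. Frozen embeddings give $A_{\rm loc}=0$.

The normalized stage coefficient is $\kappa_N=384K_{\rm loc}\sqrt{\mathcal L_N}/(B\sqrt N)$. At $M=N$, the stage term of (8) equals $Nh_{\kappa_N}(\epsilon)$, where

$$h_\kappa(\epsilon)=\Big(\frac{\kappa B}{12\epsilon}\Big)^2.$$

Taking $M=\lceil N\log N\rceil$ changes this term by a factor tending to one. By Theorem 2.5, the limiting worst-case complexity and gap for this profile are $Br(\kappa)$ and $Bg(\kappa)$, where

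$$r(\kappa)=\int_0^{1/2}\rho_R\Big(\frac{\kappa^2}{144x^2}\Big)dx,\qquad g(\kappa)=\int_0^{1/2}\rho_G\Big(\frac{\kappa^2}{144x^2}\Big)dx.\tag{9}$$

**Theorem 3.1 (Exact thresholds).**

1. *The symmetrized certificate $2Br(\kappa)$ equals $B$ if and only if $\kappa\ge6\sqrt{\log2}$.*
2. *The function $g$ is strictly increasing and is below $1$ for every finite $\kappa$. As $\kappa\to\infty$, $1-g(\kappa)\sim18\kappa^{-2}e^{-\kappa^2/36}$.*
3. *If $0<s=\sqrt2\,\kappa/12\le1$, then $r(\kappa),g(\kappa)\le s(1+\log(1/s))$. Both are asymptotic to $(\sqrt2/12)\,\kappa\log(1/\kappa)$ as $\kappa\to0$.*

The proof is in Appendix D.

| Conversion of the stage entropy | Reaches $B$ when | Size relative to $B$ as $\kappa\to0$ |
|---|---|---|
| Truncated Dudley and symmetrization (source) | $\kappa\ge0.1085\ldots$ | $2\kappa\log(1/\kappa)$ |
| Optimal Rademacher bound and symmetrization | $\kappa\ge4.9953\ldots$ | $(\sqrt2/6)\,\kappa\log(1/\kappa)$ |
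| Optimal bound on the gap | no finite $\kappa$ | $(\sqrt2/12)\,\kappa\log(1/\kappa)$ |

Table 1: Three conversions of the same entropy estimate, in the limit $N\to\infty$ at fixed $\kappa$. The first two thresholds differ by a factor of about $2100$ in $N/\mathcal L_N$.

Although $g$ never reaches one, it approaches one quickly. A standard memorization example shows this at every sample size.

**Proposition 3.2 (Finite-sample obstruction).** *Let $\kappa\ge6$ and $q=\lfloor e^{\kappa^2/36-1}\rfloor$. For every $N$, there are a distribution and a class with entropy at most $Nh_\kappa$ on every finite set such that $\sup_f(Pf-P_Nf)\ge B(1-1/q)$ for every sample.*

*Proof.* Let $P$ be uniform on $qN$ points, and take the functions $B\mathbf 1_{A^c}$ with $|A|=N$. Their number is $\binom{qN}N\le(eq)^N\le e^{N\kappa^2/36}$, while $h_\kappa\ge\kappa^2/36$ on $(0,B/2)$. Choose $A$ to contain the sample. □

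## 4 APPLICATION TO REFERENCE-CENTERED DECODERS

**Corollary 4.1 (Decoder certificate).** *Under the hypotheses of Theorem 2.4 of Anonymous (2026), fix $M$ with $c_{N,M}>0$. With probability at least $1-\beta$, every loss $f$ in the reference-centered class satisfies*

$$Pf\le P_Nf+\frac1{c_{N,M}}\int_0^{B/2}\rho_G\Big(\frac{H_M(\epsilon)}N\Big)d\epsilon+B\sqrt{\frac{\log(1/\beta)}{2N}}.\tag{10}$$

*With frozen embeddings, the integral equals $Bg\big(\kappa_N\sqrt{\mathcal L_M/\mathcal L_N}\big)$.*

*Proof.* The loss is continuous in the parameters, so a countable dense parameter set suffices. Apply Theorem 2.4 above on the population support, with the entropy bound (8). □

| $\kappa$ | $0.01$ | $0.05$ | $\kappa_\star$ | $1$ | $4$ |
|---|---|---|---|---|---|
| Source certificate divided by $B$ | $0.140$ | $0.538$ | $1$ | $1$ | $1$ |
| Upper bound on $g(\kappa)$ from Theorem 3.1 | $0.0092$ | $0.037$ | $0.069$ | $0.370$ | $0.826$ |

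Table 2: Limiting certificates with frozen embeddings. For $\kappa\le\kappa_\star$, the source value is $2\kappa(1+\log(4/\kappa))$.

The finite-sample corrections are small. Take $N=10^6$, $T_{\rm ctx}=128$, $k_*=32{,}000$, $M=100N$ and $\beta=0.05$. Then $c_{N,M}>0.9896$ and $\sqrt{\mathcal L_M/\mathcal L_N}<1.0731$. With frozen embeddings and $\kappa_N=\kappa_\star$, (10) certifies a gap below $0.075B$, where the source certificate is $B$.

This does not rescue the pretrained neighborhoods audited in the source, whose coefficients at this sample size exceed $10^5$. Proposition 3.2 already gives a compatible class with gap above $0.994B$ at $\kappa=15$. For those neighborhoods, the source's negative conclusion therefore extends to every argument that uses only (8) and the loss range.

## 5 CONCLUDING REMARKS

In the worst case, a scale with sup-norm entropy $Nh$ contributes $\rho_R(h)\,d\epsilon$ to Rademacher complexity and $\rho_G(h)\,d\epsilon$ to the generalization gap. The threshold $0.1085$ comes from constants lost in chaining and symmetrization. For small $\kappa$, their combined cost is a factor $12\sqrt2\approx17$.

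The extremal classes are abstract trees, so we prove no lower bound for the decoder class itself. Attainment is asymptotic, and the gap bound needs covering estimates on more than $N$ points. We make no claim about optimal constants for Euclidean covers.

## REFERENCES

N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

Anonymous. Reference-centered generalization bounds for modern pre-normalized decoders: Explicit constants and a vacuity threshold. Submission to ICLR 2027, 2026.

P. L. Bartlett, D. J. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Annals of Mathematics*, 180, 2014.

Y. Chu and M. Raginsky. A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474, 2023.

L. Devroye. Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12, 1982.

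R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1, 1967.

B. L. Edelman, S. Goel, S. Kakade, and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.

W. H. R. Equitz and T. M. Cover. Successive refinement of information. *IEEE Transactions on Information Theory*, 37, 1991.

A. A. Fedotov, P. Harremoës, and F. Topsøe. Refinements of Pinsker's inequality. *IEEE Transactions on Information Theory*, 49, 2003.

E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

P. Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, 9, 2000.

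A. Maurer. A chain rule for the expected suprema of Gaussian processes. *ALT*, 2014.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

A. S. Üstünel and M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

## APPENDIX OVERVIEW

Appendix A treats the rate functions. Appendix B proves the upper bounds, and Appendix C constructs the matching classes. Appendix D computes the thresholds.

## A PROOF OF LEMMA 2.1

We have $\Lambda_R'=\tanh\lambda$ and $\Lambda_R''>0$. Direct differentiation gives

$$\Lambda_G'=2\coth\lambda-\frac\lambda{\sinh^2\lambda}-\frac1\lambda=\frac{\lambda^2-(\lambda\coth\lambda-1)^2}{\lambda},\tag{11}$$

$$\Lambda_G''=\frac1{\lambda^2}-\frac1{\sinh^2\lambda}+\frac{2(\lambda\coth\lambda-1)}{\sinh^2\lambda}>0.$$

Thus $\Lambda'$ and $D$ are strictly increasing, since $D'=\lambda\Lambda''$. As $\lambda\to0$, both cases satisfy $\Lambda'\sim\lambda$ and $D\sim\lambda^2/2$. As $\lambda\to\infty$,

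$$\Lambda_R'\to1,\qquad D_R\to\log2,\qquad 2-\Lambda_G'\sim1/\lambda,\qquad D_G=\log(2\lambda)+o(1).$$

The objective in (1) has derivative $(D(\lambda)-h)/\lambda^2$. If $h=D(\lambda)$, its minimum is therefore $\Lambda'(\lambda)$. In case $R$ with $h\ge\log2$, it decreases to $1$.

Finally, $\Lambda\le\lambda^2/2$ in both cases. In case $G$ this follows from $\lambda\coth\lambda\le1+\lambda^2/3$ and $\sinh\lambda\le\lambda e^{\lambda^2/6}$. Hence $\rho(h)\le\sqrt{2h}$. The remaining assertions follow from the parametrization and the limits above. □

## B PROOF OF THEOREM 2.4

### B.1 Chaining by clipped steps

Let $X\in\mathbb R^n$ be either noise vector of Section 2.2, and let $T\subset[0,B]^n$ be nonempty. We show that

$$\mathbb ES_T(X)\le N\int_0^{B/2}\rho\big(H_T(\epsilon)/N\big)\,d\epsilon.\tag{12}$$

Fix an integer $K\ge2$, and put $\delta=B/(2K)$ and $\epsilon_k=B/2-k\delta$. For $1\le k<K$, let $C_k$ be a smallest $\epsilon_k$-cover of $T$. For each center $c$, define

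$$\varphi^c(u)_i=\operatorname{median}(u_i-\delta,\ c_i,\ u_i+\delta).$$

This is a $\delta$-step. Set $U_0=\{(B/2)\mathbf 1\}$ and $U_k=\bigcup_{c\in C_k}\varphi^c(U_{k-1})$.

We claim that $U_k$ is an $\epsilon_k$-cover of $T$. This is clear for $k=0$. Given $t\in T$, choose $u\in U_{k-1}$ within $\epsilon_k+\delta$ of $t$, and $c\in C_k$ within $\epsilon_k$ of $t$. If $|c_i-u_i|\le\delta$, then $\varphi^c(u)_i=c_i$. If $c_i>u_i+\delta$, then

$$t_i-\epsilon_k\le u_i+\delta=\varphi^c(u)_i<c_i\le t_i+\epsilon_k.$$

The remaining case is symmetric, and the claim follows.

Now $\mathbb ES_{U_0}(X)=0$ and $S_T(X)\le S_{U_{K-1}}(X)+\delta\|X\|_1$. Applying (4) at each step gives

$$\mathbb ES_T(X)\le N\sum_{k=1}^{K-1}\delta\,\rho\big(H_T(\epsilon_k)/N\big)+\delta\,\mathbb E\|X\|_1.$$

Since $H_T$ is nonincreasing, the $k$th summand is at most the integral of $\rho(H_T/N)$ over $(\epsilon_{k+1},\epsilon_k)$. Letting $K\to\infty$ proves (12). Case $R$ and Lemma 2.1 give (5).

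### B.2 From Poisson weights to an independent sample

The reflection $f\mapsto B-f$ preserves entropy, so it suffices to bound $\gamma=\mathbb E\sup_f(P_Nf-Pf)\ge0$. By monotone convergence, we may assume that $\mathcal F$ is finite. Note that $c_{N,M}>0$ implies $M>N$.

Take independently $Z_1,\dots,Z_M\sim P$, uniform indices $I_1,I_2,\dots$ in $\{1,\dots,M\}$, and a Poisson variable $Q$ of mean $N$. The counts $\xi_j=|\{k\le Q:I_k=j\}|$ are independent Poisson variables of mean $N/M$. Put $X_j=\xi_j-N/M$.

Let $A$ be the set of the first $N$ distinct values in the infinite sequence $(I_k)$. Let $\hat f$ maximize $\sum_{j\in A}(f(Z_j)-Pf)$, with ties broken by a fixed ordering of $\mathcal F$.

Given $(I,Q)$, the variables $(Z_j)_{j\in A}$ form an independent sample of size $N$, and $\hat f$ is a symmetric function of that sample. Hence $b=\mathbb E[P\hat f\mid I,Q]$ is a constant, and

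$$\mathbb E[\hat f(Z_j)\mid I,Q]=b+\gamma\,\mathbf 1\{j\in A\}.$$

The first $\min(Q,N)$ indices all belong to $A$. Since $\mathbb EX=0$, it follows that

$$\mathbb E\sum_jX_j\hat f(Z_j)=\gamma\,\mathbb E\sum_{j\in A}X_j\ge\gamma\Big(\mathbb E\min(Q,N)-\frac{N^2}M\Big).$$

By Stirling's bound, $\mathbb E(N-Q)_+=N\,\mathbb P\{Q=N\}\le N/\sqrt{2\pi N}$. Therefore

$$\gamma Nc_{N,M}\le\mathbb E\sup_f\sum_jX_jf(Z_j).$$

Condition on $Z_1,\dots,Z_M$ and apply (12) in case $G$. This proves (6).

Changing one observation changes $\sup_f(Pf-P_Nf)$ by at most $B/N$. The bounded-differences inequality (McDiarmid, 1989) bounds the probability of exceeding the mean by $t$ by $e^{-2Nt^2/B^2}$, which gives the last assertion. □

## C EXTREMAL CLASSES

### C.1 A finite-sample construction

**Lemma C.1 (Tree classes).** *Fix case $R$ or $G$. Let $0<\lambda_1\le\dots\le\lambda_J$, and let $\delta_1,\dots,\delta_J>0$ have sum at most $B/2$. There are a finite probability space $(\mathcal Z,P)$ and a finite loss class $\mathcal F$ with the following properties.*

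*(a) For $0\le k\le J$, the class has a cover in the sup norm on all of $\mathcal Z$, of radius $\sum_{j>k}\delta_j$ and log-cardinality at most*

$$E_k=ND(\lambda_k)+3k^2\lambda_k\sqrt N+k\log(3N),\qquad E_0=0.\tag{13}$$

*(b) The gap $\mathfrak G_N(\mathcal F,P)$ in case $G$, or the Rademacher complexity of some restriction to $N$ points in case $R$, is at least*

$$\sum_{k=1}^J\delta_k\Big(\Lambda'(\lambda_k)-k\sqrt{2/N}\Big)-2BJe^{-N}.\tag{14}$$

*Proof.* **A two-valued martingale.** Define $\ell_\pm(\lambda)=1\pm\tanh\lambda$ in case $R$. In case $G$, define

$$\ell_+(\lambda)=\lambda(\coth\lambda+1)=\frac{2\lambda}{1-e^{-2\lambda}},\qquad \ell_-(\lambda)=\lambda(\coth\lambda-1)=\frac{2\lambda}{e^{2\lambda}-1}.$$

In both cases $0<\ell_-<1<\ell_+$, the function $\ell_+$ increases, and $\ell_-$ decreases. There is therefore a Markov martingale with $L_0=1$ and $L_k\in\{\ell_-(\lambda_k),\ell_+(\lambda_k)\}$. Its transitions are determined by their means.

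Let $W_k=\operatorname{sign}(L_k-1)$, and let $\mu$ be the law of $(W_1,\dots,W_J)$. In case $R$, $\mu$ is invariant under a global sign change. In both cases, $\log L_k-\lambda_kW_k$ is constant. Writing $D_k=D(\lambda_k)$, we have

$$\mathbb E_\mu|L_k-1|=\Lambda'(\lambda_k),\qquad \mathbb E_\mu L_k\log L_k=D_k.\tag{15}$$

In case $R$, these identities follow from $\log L_k=\lambda_kW_k-\log\cosh\lambda_k$ and the uniformity of $W_k$. In case $G$, the first expectation is $2(\ell_+-1)(1-\ell_-)/(\ell_+-\ell_-)$, which equals (11). Also $L_k-1-\log L_k=\Lambda_G(\lambda_k)$ identically, so

$$\mathbb E_\mu L_k\log L_k=\mathbb E_\mu(L_k-1)\log L_k+\mathbb E_\mu\log L_k=\lambda_k\Lambda_G'(\lambda_k)-\Lambda_G(\lambda_k).$$

Put $\nu=L_J\mu$. This is a Markov law whose $k$th transition has density $L_k/L_{k-1}$ relative to that of $\mu$. By (15),

$$\mathbb E_\nu W_k-\mathbb E_\mu W_k=\Lambda'(\lambda_k),\qquad \mathbb E_\nu\log L_k=D_k.\tag{16}$$

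**The class and its covers.** Set $D_0=\lambda_0=0$ and

$$A_k=N(D_k-D_{k-1})+2k\lambda_k\sqrt{2N}\ge0.$$

Take a tree of depth $J$ in which each node at depth $k-1$ has $m_k=\lceil2Ne^{A_k}\rceil$ children. Let $\mathcal Z$ consist of the $\pm1$ labelings of the nonroot nodes. Under $P$, labels follow the transitions of $\mu$, independently across children given the preceding levels. For a leaf $w$ with path $w_1,\dots,w_J$, define

$$f_w(z)=\frac B2-\sum_{k=1}^J\delta_k\,z(w_k).$$

Truncating the sum after $k$ terms gives a cover of radius $\sum_{j>k}\delta_j$ with at most $m_1\cdots m_k$ centers. Since $m_j\le3Ne^{A_j}$, its log-cardinality is at most (13). This proves (a).

**Finding a leaf.** Draw $Z_1,\dots,Z_N$ independently from $P$. For a node $v$ at depth $k\ge1$, put

$$e(v)=\sum_iZ_i(v)-N\,\mathbb E_\nu W_k,$$

and put $e=0$ at the root. Call $v$ *good* if $|e(v)|\le k\sqrt{2N}$. The root is good.

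Condition on all labels through depth $k-1$. Let $u$ be a good node at that depth, and let $v$ be a child of $u$. Suppose first that the $N$ labels of $v$ are drawn with the transition of $\nu$. The conditional mean of a label is affine in its parent label, with a slope $\alpha$ satisfying $|\alpha|\le1$ (take $\alpha=0$ when $k=1$). Thus $e(v)$ has mean $\alpha e(u)$ and variance at most $N$. By Chebyshev's inequality, $v$ is good with probability at least $1/2$.

By (16), the log-likelihood ratio of these labels under $\nu$ and $\mu$ is

$$N(D_k-D_{k-1})+\lambda_ke(v)-\lambda_{k-1}e(u).$$

When $v$ is good, this is at most $A_k$. Under the actual law, each child is therefore good with probability at least $e^{-A_k}/2$, independently of its siblings. The probability that no child is good is at most $e^{-N}$.

With probability at least $1-Je^{-N}$, some leaf $w$ consequently has an entirely good path. For this leaf, (16) gives

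$$Pf_w-P_Nf_w=\sum_k\delta_k\Big(\Lambda'(\lambda_k)+\frac{e(w_k)}N\Big)\ge\sum_k\delta_k\Big(\Lambda'(\lambda_k)-k\sqrt{2/N}\Big).$$

The last sum is at most $B$, and the supremum gap is always at least $-B$. Taking expectations bounds $\mathfrak G_N(\mathcal F,P)$ below by (14), in both cases.

In case $R$, we have $Pf_w=B/2$, and the labelings $Z_i'=-\sigma_iZ_i$ are independent with law $P$. Moreover,

$$\sigma_i\big(f_w(Z_i)-B/2\big)=Pf_w-f_w(Z_i').$$

The expected Rademacher complexity of the restriction to $Z_1,\dots,Z_N$ therefore equals $\mathfrak G_N(\mathcal F,P)$. Some sample attains at least this mean. □

### C.2 Proof of Theorem 2.5

The upper bounds follow from Theorem 2.4, since $c_{N,M_N}\to1$ when $M_N/N\to\infty$.

For the lower bounds, fix $K\ge2$ and $\eta>0$. Put $\delta=B/(2K)$, $\epsilon_k=B/2-k\delta$ and $h_k=h(\epsilon_k)$ for $1\le k<K$. The sequence $(h_k)$ is nondecreasing. Discard its initial zero terms. If no terms remain, use a singleton class. Otherwise, Lemma 2.1 provides nondecreasing $\lambda_k>0$ with

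$$D(\lambda_k)<h_k,\qquad \Lambda'(\lambda_k)\ge\rho(h_k)-\eta.$$

Apply Lemma C.1 to the retained levels, with all weights equal to $\delta$.

Truncation after the level with original index $k$ has radius $\epsilon_{k+1}$. Its log-cardinality is at most $ND(\lambda_k)+O(\sqrt N)$, and hence at most $Nh_k$ for large $N$. Before the first retained level, one center suffices. Since $h(\epsilon)\ge h_k$ for $\epsilon\le\epsilon_k$, the class has entropy at most $Nh$ at every radius and on every finite set.

By (14), the relevant lower limit is at least $\sum_{k<K}\delta\rho(h_k)-\eta B/2$. Let $\eta\to0$ and then $K\to\infty$. The sums converge to the integral in (7), because $\rho\circ h$ is bounded and monotone. □

### C.3 Proof of Theorem 2.6

**The case $p>2$.** The upper bounds follow from Theorem 2.4, with $M\to\infty$, on substituting $\epsilon=aN^{-1/p}x$. The resulting integral is finite because $\rho(x^{-p})\le\min(2,\sqrt2\,x^{-p/2})$.

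For the lower bounds, fix $y>0$ and apply Theorem 2.5 with range $2y$ and profile $x^{-p}$. Multiply the resulting classes by $aN^{-1/p}$. For large $N$ they take values in $[0,B]$, have entropy at most $(a/\epsilon)^p$, and attain $(1-o(1))\,aN^{-1/p}\int_0^y\rho(x^{-p})\,dx$. Let $y\to\infty$.

**The case $p=2$.** Theorem 2.4 bounds both quantities by

$$(1+o(1))\int_0^{B/2}\min\Big(2,\frac{\sqrt2\,a}{\epsilon\sqrt N}\Big)d\epsilon\sim\frac{a\log N}{\sqrt{2N}}.$$

For the lower bound, fix $0<\eta<1/4$. Put $\epsilon_k=N^{-\eta}(1+\eta)^{-k}$, and let $J$ be the largest index with $\epsilon_J\ge N^{-1/2+\eta}$. For large $N$, apply Lemma C.1 with

$$\delta_k=\epsilon_{k-1}-\epsilon_k,\qquad \lambda_k=\frac{(1-\eta)\sqrt2\,a}{\epsilon_{k-1}\sqrt N}.$$

Here $J\sim(1/2-2\eta)\log N/\log(1+\eta)$. Uniformly in $k$, we have $\lambda_k\to0$ and $\lambda_k\sqrt N\ge(1-\eta)\sqrt2\,aN^\eta$. The error terms in (13) and (14) are therefore negligible. In particular, for large $N$,

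$$E_k=(1+o(1))N\lambda_k^2/2\le a^2/\epsilon_{k-1}^2.$$

Use the depth-$k$ cover for $\epsilon\in[\epsilon_k,\epsilon_{k-1})$, the whole class for $\epsilon<\epsilon_J$, and one center for $\epsilon\ge\epsilon_0$. This verifies the entropy constraint. The value (14) is

$$(1+o(1))\sum_k\delta_k\lambda_k=(1+o(1))\,\frac{(1-\eta)\sqrt2\,a}{\sqrt N}\cdot\frac{\eta J}{1+\eta}.$$

Divide by $a\log N/\sqrt{2N}$, let $N\to\infty$, and then let $\eta\to0$. The ratio tends to one. □

## D PROOF OF THEOREM 3.1

The argument of $\rho$ in (9) decreases continuously to $\kappa^2/36$ as $x\uparrow1/2$. By Lemma 2.1, $r(\kappa)=1/2$ exactly when $\kappa^2/36\ge\log2$. This proves the first assertion.

The function $\rho_G$ is strictly increasing and is below $2$ at finite arguments. Hence $g$ is strictly increasing and below $1$. Substituting $h=\kappa^2/(144x^2)$ and using $2-\rho_G(h)\sim2e^{-h}$ gives, as $\kappa\to\infty$,

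$$1-g(\kappa)=\frac\kappa{24}\int_{\kappa^2/36}^\infty\frac{2-\rho_G(h)}{h^{3/2}}\,dh\sim\frac{18}{\kappa^2}\,e^{-\kappa^2/36}.$$

For the last assertion, both integrands in (9) are at most $\min(2,s/x)$, whose integral over $(0,1/2)$ is $s(1+\log(1/s))$. Conversely, given $\eta>0$, choose $h_0>0$ such that $\rho(h)\ge(1-\eta)\sqrt{2h}$ on $[0,h_0]$. For small $\kappa$, integrating over $\kappa/(12\sqrt{h_0})\le x\le1/2$ gives the lower bound $(1-\eta)\,s\log(6\sqrt{h_0}/\kappa)$. Let $\kappa\to0$ and then $\eta\to0$. □
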